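\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Lip}{Lip}

\title{Semiparametric Efficiency beyond the Root-$n$ Rate\\ in Multivariate Regression with an Inner Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Kang and Liu \cite{MKL} extended the inner envelope of Su and Cook \cite{SC} to unknown response distributions and derived a root-$n$ efficiency bound. Their theory assumes densities bounded away from zero. Such densities jump at the edge of their support, so the Fisher information is infinite and the classical bound does not apply. We find the bound that replaces it when the errors in a $k$-dimensional inner envelope, $k\ge2$, have an unknown Lipschitz density on an unknown convex body. At the rate $n^{(k+3)/(2k+2)}$ we determine the exact local asymptotic minimax covariance. The role of the Fisher information is taken by a curvature integral over the boundary of the support, multiplied by a constant that depends only on $k$. We construct globally and locally efficient estimators, which are asymptotically normal at this rate. The results also cover multivariate linear regression and the model-free response envelope.
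\end{abstract}

\section{Introduction}
\subsection{Background}
Envelope methods were introduced by Cook, Li and Chiaromonte \cite{CLC} for the multivariate regression
\begin{equation}\label{eq:lm}
Y_i=\beta X_i+\eps_i,\qquad Y_i\in\R^r,\quad i=1,\dots,n .
\end{equation}
They gain precision by splitting the response space into orthogonal pieces that are independent given the predictors. The inner envelope of Su and Cook \cite{SC} is such a piece, and it can be useful when the original envelope is all of $\R^r$. Both methods were developed for normal errors. Ma, Kang and Liu \cite{MKL} asked how accurately the inner envelope can be estimated when the distributions are unknown. They computed an efficient score and proposed kernel estimators designed to reach the corresponding root-$n$ bound.

Their efficiency theorem assumes that the densities involved are bounded away from zero \cite[Assumption 1]{MKL}. This assumption is common in work on kernel estimators. In a model where the parameter shifts or rotates the responses, however, it changes the problem. The parameter now moves the edge of the support, the model is not differentiable in quadratic mean, and most of the information lies in the observations near that edge. Since the edge is itself unknown, parametric results for discontinuous densities do not apply either. The question of \cite{MKL}, what the smallest attainable covariance is, therefore needs a different answer for these densities.

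\subsection{Our Contributions}
We give that answer for errors with convex support. Let the errors in the inner envelope have density $f$ on a convex body $K\subset\R^k$, with outer unit normal $\nu$, Gauss curvature $\kappa$ and surface measure $\sigma$. Define the \emph{boundary information}
\begin{equation}\label{eq:J}
J(f)=c_k\int_{\partial K} f^{\frac{k+3}{k+1}}\,\kappa^{-\frac1{k+1}}\,\nu\nu\T\,d\sigma .
\end{equation}
The constant $c_k\in(0,\infty)$ depends only on $k$ and is defined in Section \ref{sec:game}. Let $\theta$ collect the coordinates of the inner envelope and the regression coefficients within it. We construct an estimator, which knows neither $f$ nor $K$, such that
\[
n^{\frac{k+3}{2k+2}}\,\vect(\hat\theta-\theta)\xrightarrow{d}\mathcal N\{0,\ \Sigma^{-1}\otimes J(f)^{-1}\}
\]
locally uniformly, where $\Sigma$ is a design covariance. We also prove that no estimator has a smaller local asymptotic minimax variance for any linear function of $\theta$. Thus a normal limit, an information matrix and an attained bound all survive when the Fisher information is infinite.

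The two bounds meet for the following reason. Put a prior on the support, and consider the predictive density of one error given all the others. This density is continuous, and its Fisher information limits the accuracy of every estimator. Conversely, a minimax theorem produces a score that can be learned from the residuals and that, for every support, performs as well as the least favorable prior allows.

Our work is related to adaptive estimation. With finite Fisher information, the error density can be unknown at no asymptotic cost \cite{Stone,Bickel}. With infinite information, Stone \cite{Stone} obtained an error of order $o_P(n^{-1/2})$. Recent papers obtain optimal or nearly optimal orders of magnitude for unknown symmetric errors \cite{KXZ,CV,WG,CS}; these concern scalar errors and not exact constants. Parametric models with jumps have rate $n$ and non-normal limits \cite{CH}. Our exponent is familiar from estimation of the volume of a convex body \cite{Gayraud,BR}. For such integral functionals, \cite{BR,RS} found minimum variance unbiased estimators in Poisson models. We know of no earlier exact minimax covariance for regression or subspace estimation with an unknown discontinuous multivariate error density.

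Several ingredients come from elsewhere. Minimizing Fisher information over a neighborhood is Huber's idea \cite{Huber}. Our payoff is the score matching criterion \cite{Hyv}, which was applied to regression in \cite{FKXS}. Sample splitting for one-step estimators follows \cite{Schick}, and the parabolic rescaling of a convex boundary is standard for random polytopes \cite{Barany}. Listing possible corrections of a sample and then selecting one is in the spirit of compression schemes \cite{Ashtiani}.

Section \ref{sec:pre} reviews the inner envelope and illustrates the problem. Section \ref{sec:model} defines the model and the constant $c_k$. Section \ref{sec:eff} states the efficiency results, and Section \ref{sec:comp} describes the estimators. Section \ref{sec:disc} discusses limitations. All proofs are in Section \ref{sec:proofs}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
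We write $|v|$ for the Euclidean norm, $\|A\|$ for the Frobenius norm, $\langle A,B\rangle=\tr(A\T B)$, and $\preceq$ for the Loewner order. The positive part of a symmetric matrix is $A_+$. The projections onto a subspace $\mathcal S$ and its orthogonal complement are $\mathbf P_{\mathcal S}$ and $\mathbf Q_{\mathcal S}$. The bounded Lipschitz distance between laws is $d_{\rm BL}$. Inequalities for Hessians of nonsmooth functions are meant in the sense of distributions. Constants $C$ may change from line to line and never depend on the sample size. Throughout,
\[
k\ge2,\qquad d=k-1,\qquad a_n=n^{(k+3)/(2k+2)} .
\]

\subsection{Review: The Semiparametric Inner Envelope}
In \cite{MKL} the response space is an orthogonal sum $\R^r=\mathcal S_1\oplus\mathcal S_2\oplus\mathcal S_3$ subject to two conditions.
\begin{condition}\label{c:1}
$\mathbf P_{\mathcal S_3}Y\indep X$.
\end{condition}
\begin{condition}\label{c:2}
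$\mathbf P_{\mathcal S_1}Y\indep \mathbf Q_{\mathcal S_1}Y\mid X$.
\end{condition}
The subspace $\mathcal S_1$ is the inner envelope. When $\mathcal S_2=\{0\}$, the two conditions say that $\mathbf P_{\mathcal S_3}Y\indep(X,\mathbf P_{\mathcal S_1}Y)$, which is the model-free form of the original envelope. The efficient score in \cite{MKL} is linear in the gradients of three log densities, one for each subspace.

\subsection{Problem: The Score Misses the Boundary}
Take $r=2$ in \eqref{eq:lm}, let $X=\pm1$ with equal probabilities, and let $\eps$ be uniform on the unit disc. The gradient of the log density vanishes on the support, so every formal score is zero. Yet least squares has error of order $n^{-1/2}$, and a statistician who knows the disc can reach order $n^{-1}$. None of these facts gives the answer when the support is only known to be convex. Our results show that the local minimax error then has order $n^{-5/6}$, with limiting covariance $\pi^{2/3}c_2^{-1}I_2$.

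\section{A Semiparametric Model with an Unknown Boundary}\label{sec:model}
\subsection{Target parameters and assumptions}
Let $k=\dim\mathcal S_1$ and write $Y=(Y_1,Y_2)$ with $Y_1\in\R^k$. As in \cite[Lemma 1]{MKL}, we use a chart in which $\mathcal S_1$ is the row space of $(I_k,-A)$. Its orthogonal complement is the row space of $(A\T,I_{r-k})$. Let $b(X)\in\R^p$ be a known vector of features.

\begin{assumption}[Model]\label{a:model}
For some $\theta=(\zeta,A)\in\R^{k\times(p+r-k)}$,
\begin{equation}\label{eq:model}
\eps=Y_1-AY_2-\zeta b(X)\quad\text{is independent of }(X,T),\qquad T=A\T Y_1+Y_2 .
\end{equation}
\end{assumption}

This is Condition \ref{c:2} together with additive errors inside the inner envelope. No model is imposed on $(X,T)$, and the intercept is absorbed in $\eps$. Two further cases are included. If $k=r$, then \eqref{eq:model} is multivariate linear regression. If $p=0$ and the row space of $(I_k,-A)$ is read as $\mathcal S_3$, then \eqref{eq:model} is the model of \cite{MKL} with $\mathcal S_2=\{0\}$, and it involves no regression model at all.

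Put $Z=(b(X),Y_2)$ and $N=(b(X),T)$, so that $\eps=Y_1-\theta Z$. Since $Y_2=(I+A\T A)^{-1}\{T-A\T\zeta b(X)-A\T\eps\}$, we have
\[
Z=W_\theta N+W'_\theta\,\eps ,
\]
where $W_\theta$ and $W'_\theta$ are smooth in $\theta$ and $W_\theta$ is invertible. Define
\[
\mu=\E N,\qquad \Omega=\Cov(N),\qquad \Sigma=W_\theta\,\Omega\,W_\theta\T .
\]
In coordinates where $A=0$, we simply have $\Sigma=\Cov(Z)$.

Let $\mathcal F(B)$ be the class of densities $f=w1_K$, where $K$ is a convex body in the ball of radius $B$ and $w:\R^k\to[1/B,B]$ is $B$-Lipschitz.

\begin{assumption}[Bounds]\label{a:bounds}
The density $f$ of $\eps$ belongs to $\mathcal F(B)$. Also $\|\theta\|\le B$, $|N|\le B$ and $\Omega\succeq I/B$.
\end{assumption}

Fix $B$, and let $\mathcal P$ be the model defined by Assumptions \ref{a:model} and \ref{a:bounds}. Call $f=w1_K$ \emph{regular} if $\partial K$ is $C^2$ with positive Gauss curvature.

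\begin{assumption}[Center]\label{a:center}
The law $P_0$, with parameters $\theta_0,f_0,\Omega_0,\Sigma_0$, satisfies Assumptions \ref{a:model} and \ref{a:bounds} with a constant smaller than $B$, and $f_0$ is regular.
\end{assumption}

We measure risk over the shrinking neighborhoods
\[
\mathcal P_n=\{P\in\mathcal P:\ \|\theta-\theta_0\|+\|f-f_0\|_1+\|\Omega-\Omega_0\|\le 1/\log n\}.
\]
Only the center is required to have a smooth support.

\subsection{A boundary game and the constant $c_k$}\label{sec:game}
Let $Q_R=[0,R]^d$. Let $\mathcal G_R$ be the set of functions $g:\R^d\to\R$ that vanish outside $Q_R$ and for which $g(x)+|x|^2/2$ is convex. These are the local perturbations of a paraboloid that keep it convex. Put
\[
\mathcal H_M=\{\psi:\R\to\R:\ \|\psi\|_\infty,\ \|\psi\|_1,\ \Lip(\psi)\le M\},\qquad
\Phi(\psi,t)=2\psi(t)-\int_t^\infty\psi^2 .
\]
Nature chooses $g\in\mathcal G_R$. The statistician sees a Poisson process of unit intensity on $\{(x,t):t\ge g(x)\}$, and a \emph{rule} maps it measurably to functions $\psi_x\in\mathcal H_M$, $x\in Q_R$. Define
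\begin{equation}\label{eq:game}
\gamma(M,R)=\sup_{\text{rules}}\ \inf_{g\in\mathcal G_R}\ R^{-d}\,\E_g\int_{Q_R}\Phi\{\psi_x,g(x)\}\,dx,
\qquad c_k=\sup_{M}\ \inf_{R\ge1}\gamma(M,R).
\end{equation}
The first term of $\Phi$ rewards sensitivity to a movement of the boundary. The second charges for variance.

\begin{lemma}\label{l:game}
The supremum over rules in \eqref{eq:game} is attained. For every $\eta>0$ there is a finitely supported prior on $\mathcal G_R$ under which no rule has average payoff above $\gamma(M,R)+\eta$. Moreover $0<c_k<\infty$.
\end{lemma}

For regular $f$, formula \eqref{eq:J} now defines a positive definite matrix $J(f)$.

\section{Semiparametric Efficiency}\label{sec:eff}
\subsection{Efficiency bound}
Let $\mathcal V_0=\Sigma_0^{-1}\otimes J(f_0)^{-1}$. For a matrix $\mathsf C$ of the same size as $\theta$, put
\[
v(\mathsf C)=\vect(\mathsf C)\T\mathcal V_0\vect(\mathsf C),\qquad
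\mathcal R_n(\hat\theta,\Lambda)=\sup_{P\in\mathcal P_n}\E_P\min\{a_n^2\langle \mathsf C,\hat\theta-\theta\rangle^2,\Lambda\}.
\]
Estimators are based on $n$ independent observations and may be randomized.

\begin{theorem}\label{t:lower}
Under Assumption \ref{a:center}, for every $\mathsf C$,
\[
\lim_{\Lambda\to\infty}\ \liminf_{n\to\infty}\ \inf_{\hat\theta}\ \mathcal R_n(\hat\theta,\Lambda)\ \ge\ v(\mathsf C).
\]
The bound remains valid if $\mathcal P_n$ is restricted in either or both of the following ways, provided that $P_0$ obeys the restriction.
\begin{enumerate}
\item[(a)] Condition \ref{c:1} holds for a subspace $\mathcal S_3\perp\mathcal S_1$ of given dimension.
\item[(b)] We have $r-k>k$, and $T$ follows a linear model in $b(X)$ with an independent error whose density lies in the class $\mathcal F(B)$ on $\R^{r-k}$. Under $P_0$ this density is regular and obeys a smaller bound than $B$.
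\end{enumerate}
\end{theorem}

The two restrictions together give the linear model of \cite{SC}, with densities bounded away from zero in both blocks.

\subsection{Globally efficient estimator}
As usual for one-step methods, we start from a preliminary estimator, whose job is to identify the subspace.

\begin{theorem}\label{t:global}
From any preliminary estimator one can construct an estimator $\hat\theta$, not otherwise depending on $P_0$, with the following property. If $P_0$ satisfies Assumption \ref{a:center} and the preliminary estimator is root-$n$ consistent uniformly over $\mathcal P_n$, then
\[
\sup_{P\in\mathcal P_n}d_{\rm BL}\bigl[\mathcal L_P\{a_n\vect(\hat\theta-\theta)\},\ \mathcal N(0,\mathcal V_0)\bigr]\to0 .
\]
\end{theorem}

In a neighborhood of any center a suitable preliminary estimator exists; see Section \ref{sec:prelim}. Hence the bound is exact, with no identification assumption.

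\begin{corollary}\label{c:exact}
Under Assumption \ref{a:center}, equality holds in Theorem \ref{t:lower}. It also holds with $\limsup$ in place of $\liminf$, and under the restrictions (a) and (b).
\end{corollary}

In particular, the exponent depends on the dimension of the inner envelope and not on the number of responses. At this order the values of $f$ in the interior of $K$ play no role, and Condition \ref{c:1} adds no information about $\theta$.

\subsection{Local efficiency}
The global estimator selects among estimators that use a working density $f_0$. These remain nearly efficient on a neighborhood of $f_0$ that does not shrink with $n$.

\begin{theorem}\label{t:local}
Let $f_0\in\mathcal F(B)$ be regular and let $\eta>0$. There are $\tau>0$ and an estimator $\hat\theta$, computed from the sample and a starting value $\bar\theta$, such that
\[
\limsup_{n\to\infty}\ \sup\ d_{\rm BL}\bigl[\mathcal L_P\{a_n\vect(\hat\theta-\theta)\},\ \mathcal N\{0,\Sigma^{-1}\otimes J(f_0)^{-1}\}\bigr]\le\eta .
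\]
The supremum is over $P\in\mathcal P$ with $\|f-f_0\|_1\le\tau$ and nonrandom $\bar\theta$ with $\|\bar\theta-\theta\|\le n^{-1/3}$.
\end{theorem}

\section{Construction and Other Considerations}\label{sec:comp}
\subsection{Learning a score and updating the parameter}
The main tool is a score that can be learned from residuals. Because residuals are not exactly errors, the tool must tolerate a slightly wrong sampling density.

\begin{proposition}\label{p:learn}
Let $f_0\in\mathcal F(B)$ be regular and let $\eta>0$. There are constants $\tau,C>0$, a constant $c\in(0,1/5)$ depending only on $k$, and a randomized procedure with the following properties. Let $m$ be large, let $\delta=m^{-2/(k+1)}$, and let $f\in\mathcal F(2B)$ satisfy $\|f-f_0\|_1\le\tau$. The procedure receives $m+\lceil\eta m\rceil$ independent draws from a density $f'\le2B$ with $\|f'-f\|_1\le\delta^{7/6}$. It returns a function $\Psi:\R^k\to\R^k$ and matrices $\hat H,\hat V$.
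\begin{enumerate}
\item[(i)] Always $|\Psi|\le C$ and $\int|\Psi|\le C\delta$, and there is a matrix $H$ with $\|H\|\le C$ such that
\[
\Bigl|\int\{\Psi(z+v)-\Psi(z)\}f(z)\,dz-Hv\Bigr|\le C|v|(\delta+|v|/\delta)\qquad(|v|\le\delta).
\]
\item[(ii)] Let $V=\delta^{-1}\int\Psi\Psi\T f$. With probability at least $1-\eta$,
\[
H+H\T-V\succeq J(f_0)-\eta I,\qquad \|\hat H-H\|+\|\hat V-V\|\le\delta^c .
\]
\end{enumerate}
The threshold for $m$ does not depend on $f$ or $f'$.
\end{proposition}

\noindent\textbf{Algorithm 1 (one update).} The inputs are $n'$ observations, a current value $\tilde\theta=(\tilde\zeta,\tilde A)$, a small tolerance $\eta$, and an integer $m\le(1-2\eta)n'$.
\begin{enumerate}
\item Compute $R_i=Y_{1i}-\tilde\theta Z_i$ and $\tilde N_i=(b(X_i),\tilde A\T Y_{1i}+Y_{2i})$. Let $\hat\mu$ and $\hat\Omega$ be the sample mean and covariance of the $\tilde N_i$.
\item Split the observations into $\lceil1/\eta\rceil$ equal folds, discarding any remainder. For each fold, apply Proposition \ref{p:learn} with tolerance $\eta^2$ to residuals outside the fold. Let $\Psi_i$ be the resulting score evaluated at $R_i$, for $i$ in the fold.
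\item Average $\hat H$ and $\hat V$ over the folds, and return
\[
\hat\theta=\tilde\theta+\hat H^{-1}S\,\hat\Omega^{-1}W_{\tilde\theta}^{-1},\qquad S=\frac1{n'}\sum_i\Psi_i(\tilde N_i-\hat\mu)\T .
\]
If an inverse does not exist, return $\tilde\theta$.
\end{enumerate}

The estimator of Theorem \ref{t:local} makes a bounded number of updates on disjoint subsamples of size $\lfloor n/\log n\rfloor$, followed by one update on the remaining data. At a particular support the learned score may do better than guaranteed. To obtain a fixed limit law, we finally add to $a_n\vect\hat\theta$ a centered normal vector with covariance
\begin{equation}\label{eq:noise}
\hat\Sigma^{-1}\otimes\{J(f_0)^{-1}-\hat H^{-1}\hat V\hat H^{-\mathsf T}\}_+,\qquad \hat\Sigma=W_{\tilde\theta}\hat\Omega W_{\tilde\theta}\T .
\end{equation}
This last step is not needed to attain the risk bound.

\subsection{A preliminary estimator}\label{sec:prelim}
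Fix a center $P_0$ with support $K_0$. Choose a smooth $\varphi:\R^k\to\R^k$ that is bounded by $2$, is close to $\nu$ on $\partial K_0$, and vanishes outside a thin shell around $\partial K_0$. Let $N_{\theta'}$ be $N$ computed with $\theta'$. The moment function $\theta'\mapsto\Cov\{\varphi(Y_1-\theta'Z),N_{\theta'}\}$ vanishes at $\theta$, and its derivative there in direction $D$ is
\[
-\E\{\nabla\varphi(\eps)\}\,DW_\theta\Omega+O\{\E|\varphi(\eps)|\,\|D\|\}.
\]
By the divergence theorem, $\E\nabla\varphi(\eps)$ is close to the positive definite matrix $\int_{\partial K_0}f_0\nu\nu\T d\sigma$, while $\E|\varphi(\eps)|$ is as small as we wish. So the derivative is nonsingular, uniformly over $\mathcal P_n$ for large $n$. The moment function has bounded second derivatives, and its empirical version has uniform error $O_P(n^{-1/2})$. Minimizing the norm of the empirical version over a small fixed ball around $\theta_0$ therefore gives a uniformly root-$n$ consistent estimator.

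\section{Summary and Discussion}\label{sec:disc}
We determined the efficiency bound for the inner envelope and its regression coefficients when the error density jumps at the edge of an unknown convex support. We also showed that asymptotically normal estimators attain it.

The results have limits. First, $c_k$ is characterized by \eqref{eq:game}, and we have no closed form for it. Second, the estimators prove attainability but are not practical, since they use an optimal rule of the game and an exponentially long search. Third, unlike \cite{MKL}, we keep an additive error model inside the block that carries the boundary, and we do not treat the split between $\mathcal S_2$ and $\mathcal S_3$. Finally, the case $k=1$ is not covered. Neither is the version of restriction (b) with $r-k\le k$, in which the second boundary is no longer negligible.

\section{Proofs}\label{sec:proofs}
We use three elementary facts about $\mathcal F(B)$. First, $\|f(\cdot-v)-f\|_1\le C|v|$. Second, the Hausdorff distance between two supports, and the uniform distance between the two weights on these supports, are at most a constant times a fixed positive power of the $L^1$ distance. Both facts hold because every support is convex, is bounded, and contains a ball of fixed radius. Third, if convex functions converge to a $C^1$ function, then their subgradients converge locally uniformly to its gradient.

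\subsection{Proof of Lemma \ref{l:game}}
For a distribution function $F$ with a density, put $\rho_F=F'/F$ and
\[
I(F)=\int\frac{F'^2}{F}=\int\rho_F\,dF,\qquad I_M(F)=\sup_{\psi\in\mathcal H_M}\int\Phi(\psi,t)\,dF(t)\in[0,2M].
\]
If $I(F)<\infty$, then Fubini's theorem gives
\begin{equation}\label{eq:sq}
\int\Phi(\psi,t)\,dF(t)=I(F)-\int(\psi-\rho_F)^2F\,dt ,
\end{equation}
and so $I_M\le I$. When $F$ is the posterior distribution function of a height, $\E I_M(F)$ is the largest expected payoff at that height. We first show that a little noise makes $I$ and $I_M$ close, uniformly over priors.

\begin{lemma}\label{l:reg}
Let $\xi$ have density $3t^2$ on $[0,1]$ and be independent of a random element $\mathcal W$. Suppose that the likelihood of data $\mathcal D$, as a function of $\xi$, is proportional to $e^{\vartheta(\xi)}1\{\xi\le t_*\}$. Here $\vartheta$ and $t_*\le1$ may depend on $(\mathcal W,\mathcal D)$, and $\vartheta$ is $1$-Lipschitz. Let $F$ be the distribution function of $t_0(\mathcal W)+\beta\xi$ given $\mathcal D$, where $\beta\ge\beta_0>0$ is a constant. Then $\E I(F)\le C/\beta_0$ with $C$ absolute. For every $\eta>0$ there is an $M$, depending only on $\eta$ and $\beta_0$, such that $\E I(F)\le\E I_M(F)+\eta$.
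\end{lemma}

\begin{proof}
Let $\mathcal A(F)=\int\rho_F^2\,dF=\int F'^3/F^2$, and let $\mathcal T(F)$ be the total variation of $F'$. Both are convex in $F$, so their expectations can only increase if we also condition on $\mathcal W$. The posterior density of $\xi$ is then proportional to $t^2e^{\vartheta(t)}$ on $[0,t_*]$. For this law $\rho(t)\le 3e/t$, and the density has total variation at most $C/t_*\le C/\xi$. Since $\E\xi^{-2}=3$, we get $\E\mathcal A(F)\le C/\beta_0^2$ and $\E\mathcal T(F)\le C/\beta_0$. The first claim follows from $I\le\mathcal A^{1/2}$.

For the second claim it suffices to find, for each $L\ge1$, an $M$ such that
\[
I\le I_M+L^{-1/2}(1+\mathcal A+\mathcal T)
\]
for all distribution functions. If $\mathcal A+\mathcal T>L$, this follows from $I\le\mathcal A^{1/2}$. Otherwise put $\psi_0=F'/(F+a)$ with $a>0$. By the Cauchy--Schwarz inequality,
\[
\int(\psi_0-\rho_F)^2F\,dt=\int\rho_F\Bigl(\frac a{F+a}\Bigr)^2dF\le(La)^{1/2}.
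\]
Also $\|\psi_0\|_\infty\le L/a$ and $\|\psi_0\|_1\le1/a$, and $\psi_0$ has total variation at most $2L/a$. Its moving average $\psi$ over windows of length $a'$ therefore satisfies $\|\psi-\psi_0\|_2^2\le4a'L^2/a^2$. It belongs to $\mathcal H_M$ with $M=M(L,a,a')$. Choose $a$ and then $a'$ small, and apply \eqref{eq:sq}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:game}]
\emph{Duality.} Along a coordinate line, $\partial_jg+x_j$ is nondecreasing and equals $x_j$ outside $[0,R]$. Hence $|\partial_jg|\le R$ and $|g|\le R^2$. Only the points in $Q_R\times[-R^2,R^2]$ are informative. Since $\Phi$ is concave in $\psi$, we may restrict attention to rules that use only these points. Their law has a bounded density, proportional to $e^{\int g}1\{\text{all points lie above }g\}$, with respect to the unit Poisson law $P_*$ on this box.

The rules form a closed, bounded, convex subset of $L^2(P_*\otimes dx\otimes dt)$, which is weakly compact. The expected payoff is concave and norm continuous on this set, hence weakly upper semicontinuous. It is affine in the prior. Fan's theorem \cite{Fan} states that $\max\inf=\inf\max$ for a function that is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in the other variable. Applying it to finitely supported priors proves the first two claims.

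\emph{Finiteness.} Let $\phi$ be smooth with $1_{[-1,1]^d}\le\phi\le1_{[-2,2]^d}$. Let $g=\beta\sum_i\xi_i\phi(\cdot-x_i)$, where the $x_i$ are the integer points whose bumps lie in $Q_R$ and the $\xi_i$ are independent with density $3t^2$. For small $\beta=\beta(d)$ we have $g\in\mathcal G_R$ and $\beta\int\phi\le1$. By Lemma \ref{l:reg}, the Bayes payoff is at most $C/\beta$ at every $x$ at distance more than $3$ from $\partial Q_R$. Elsewhere it is at most $2M$. Letting $R\to\infty$ gives $c_k\le C/\beta$.

\emph{Positivity.} Put $u=g+|x|^2/2$ and shear the data so that they lie above $u$. Let $\hat u\ge u$ be the greatest convex function below the data, and put $\hat g=\hat u-|x|^2/2$. Let $q(x)\ge0$ be the average of $u(x+v)-u(x)$ over $v\in[-1,1]^d$. The function $q-d/6$ has integral zero and vanishes outside $[-1,R+1]^d$. For $R\ge1$ it follows that $q\le C_0=d\,3^{d-1}$ on at least half of $Q_R$.

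At such an $x$, let $l$ be a supporting affine function of $u$. Consider the $2^d$ unit cubes with a vertex at $x$. Over each of them, the region between $u$ and $l+C_1$ has volume at least one, where $C_1=2^dC_0+1$. With probability at least $p_0=(1-e^{-1})^{2^d}$, all these regions contain data points. In that case $x$ lies in the convex hull of their projections, and so $0\le\hat g(x)-g(x)\le C_1$.

Take a fixed trapezoid $\psi_0\ge1_{[-C_1,0]}$, and use the rule $\psi_x=a\psi_0\{\cdot-\hat g(x)\}$. Its average payoff is at least $ap_0-a^2\|\psi_0\|_2^2$. This is positive for small $a$, uniformly in $g$ and $R$.
\end{proof}

\subsection{Coordinates near the boundary}\label{sec:coord}
Fix a regular $f_0=w_01_{K_0}$, write $J=J(f_0)$, and place the origin in the interior of $K_0$. Let $G(z)=\inf\{a>0:z\in aK_0\}$ be the gauge of $K_0$. Write $z=e^{-y}\omega$ with $\omega\in\partial K_0$, and put $\ell(\omega)=\omega\T\nu(\omega)$. Then
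\[
dz=e^{-ky}\ell\,d\sigma\,dy,\qquad\nabla G(\omega)=\nu/\ell .
\]
Extend any function $h$ on $\partial K_0$ to be constant along rays. The set $K_h=\{y\ge h(\omega)\}\cup\{0\}$ has gauge $Ge^h$, so it is convex exactly when $Ge^h$ is convex. By homogeneity, this can be checked locally on hyperplanes that miss the origin. Define
\[
s=\kappa^{\frac1{k+1}}f_0^{-\frac2{k+1}}\ell^{-1},\qquad d\mathfrak m=f_0\,\ell\,\nabla G\nabla G\T d\sigma,
\qquad\text{so that}\quad J=c_k\int s^{-1}d\mathfrak m .
\]

Given $\eta\in(0,1/4)$, divide $\partial K_0$, up to a null set, into finitely many small open patches $U_j$. Choose $\omega_j\in U_j$ and put $s_j=s(\omega_j)$. Let $\pi_j$ be the central projection onto the tangent hyperplane at $\omega_j$, which we identify with $\R^d$. The restriction of $G$ to this hyperplane has a Hessian $\Xi_j$ at $\omega_j$ equal to the second fundamental form divided by $\ell$. Thus $\det\Xi_j=\kappa\ell^{-d}$ at $\omega_j$. For a sample size $m$, with $\delta=m^{-2/(k+1)}$, and for $\alpha=1\pm\eta$, define
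\begin{equation}\label{eq:xt}
x=\{\Xi_j/(s_j\delta)\}^{1/2}\pi_j(\omega),\qquad t=y/(\alpha s_j\delta).
\end{equation}
At $\omega_j$, substitution gives $m f_0\,dz=\alpha\,dx\,dt$. By continuity we can choose the patches and a number $y_0>0$ so small that, on a neighborhood of each closed patch and for $|y|\le y_0$,
\begin{equation}\label{eq:patch}
\Bigl|\frac{m\,w_0\,dz}{\alpha\,dx\,dt}-1\Bigr|\le\frac\eta4,\qquad
\Bigl(1-\frac\eta4\Bigr)\Xi_j\preceq\frac{\nabla^2G}{G}\preceq\Bigl(1+\frac\eta4\Bigr)\Xi_j,\qquad
\Bigl|\frac s{s_j}-1\Bigr|\le\eta .
\end{equation}
Here and below, Hessians of $G$ and $h$ are taken on the tangent hyperplane. If $h=\alpha s_j\delta\,g(x)$, then $\nabla^2g\succeq-I$ is equivalent to $\nabla^2h\succeq-\alpha\Xi_j$.

\subsection{Proof of Theorem \ref{t:lower}}
\begin{proposition}\label{p:mix}
Let $f_0\in\mathcal F(B')$ be regular, let $\eta>0$, and let $\delta=n^{-2/(k+1)}$. For large $n$ there is a prior on densities in $\mathcal F\{B'+o(1)\}$, all within $O(\delta+n^{-1/2})$ of $f_0$ in $L^1$, with the following property. The mixture density $p$ of $n$ draws is Lipschitz, and for all $v_1,\dots,v_n\in\R^k$,
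\begin{equation}\label{eq:mix}
\E_p\Bigl(\sum_iv_i\T\nabla_i\log p\Bigr)^2\le\frac{1+\eta}{\delta}\sum_iv_i\T Jv_i .
\end{equation}
\end{proposition}

\begin{proof}
It suffices to obtain $1+C\eta$ in place of $1+\eta$, with $C$ depending only on $f_0$. Use \eqref{eq:xt} with $m=n$ and $\alpha=1-\eta$.

\emph{Step 1: random supports.} Take a maximal $\sqrt\delta$-separated set $\{o_i\}\subset\partial K_0$. Let $\phi:\R^k\to[0,1]$ be smooth, equal to one on the unit ball, and zero outside the ball of radius two. With independent $\xi_i$ of density $3t^2$, put
\[
h_1(\omega)=\beta\delta\sum_i\xi_i\,\phi\{(\omega-o_i)/\sqrt\delta\}.
\]
The bumps have bounded overlap, and $n\delta^{1+d/2}=1$. We can therefore fix $\beta>0$ so small that $\nabla^2h_1\succeq-\eta\Xi_j/4$ on every patch, and that
\begin{equation}\label{eq:beta}
n\beta\delta\int\phi\{(\omega-o_i)/\sqrt\delta\}f_0\,\ell\,d\sigma\le1/2\qquad\text{for all }i.
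\end{equation}
Next choose $M$ by Lemma \ref{l:reg}, with $\beta_0=\beta/\max_js_j$. Then use Lemma \ref{l:game} to choose $R$ and a prior on $\mathcal G_R$ whose Bayes payoff is at most $c_k+\eta$.

In the $x$ coordinates of each patch, take all closed cubes of a grid of side $R$ that lie inside the patch. They cover all but $o(1)$ of $\partial K_0$. Give each cube an independent draw $g$ from the prior. Put $h_2=\alpha s_j\delta\,g(x)$ on the cube, and $h_2=0$ off the cubes. Let $h=h_1+h_2$. Then $\|h\|_\infty=O(\delta)$ and $\Lip(h)=O(\sqrt\delta)$.

The Hessian of each $g$ is bounded below by $-I$ times the indicator of its cube. Hence $\nabla^2h_2\succeq-(1-\eta)\Xi_j$. By \eqref{eq:patch}, for large $n$,
\[
\nabla^2(Ge^h)=Ge^h\{\nabla^2G/G+\nabla^2h+O(\sqrt\delta)\}\succeq0 .
\]
So $K_h$ is convex. Let $f_h=w_01_{K_h}/Z_h$, where $Z_h=1+O(\delta)$ is the normalizing constant.

\emph{Step 2: the information in one observation.} Take as prior the law of $h$ reweighted by $Z_h/\E Z_h$. The mixture density is
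\[
p(z_1,\dots,z_n)=(\E Z_h)^{-1}\,w_0(z_1)\,F_{\omega_1}(y_1)\,\bar p(\mathcal D),\qquad\mathcal D=(z_2,\dots,z_n),
\]
where $z_1=e^{-y_1}\omega_1$. Here $\bar p$ is the mixture density of $n-1$ draws, and $F_\omega$ is the posterior distribution function of $h(\omega)$ given $\mathcal D$. Both refer to the unweighted law of $h$, as do the expectations in Steps 2 and 3.

At each $\omega$ some bump equals one, so $h(\omega)$ has a density bounded by $3/(\beta\delta)$. Since $h$ is Lipschitz, it follows that $p$ is Lipschitz. As a function of the coefficient $\xi_i$ of this bump, the likelihood of $\mathcal D$ is proportional to $Z_h^{1-n}1\{\xi_i\le t_*\}$. By \eqref{eq:beta}, $\log Z_h^{1-n}$ is $1$-Lipschitz in $\xi_i$ for large $n$. Lemma \ref{l:reg} therefore applies to the posterior distribution function $\tilde F_\omega$ of $h(\omega)/(\alpha s_j\delta)$. It gives
\begin{equation}\label{eq:IM}
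\alpha s_j\delta\,\E I(F_\omega)=\E I(\tilde F_\omega)\le\E I_M(\tilde F_\omega)+\eta .
\end{equation}

The Lipschitz bound on $h$ gives $F_{\omega'}(y)\le F_\omega(y+C\sqrt\delta\,|\omega-\omega'|)$. Also $F'_\omega$ vanishes unless $y=O(\delta)$. Consequently, almost everywhere,
\[
\nabla_z\{F_\omega(y)\}=-F'_\omega(y)\{\nabla G(\omega)+O(\sqrt\delta)\}.
\]
The gradient of $\log w_0$ is bounded, and $\E I(F_\omega)=O(1/\delta)$ by \eqref{eq:IM}. Integrating along rays, we obtain
\begin{equation}\label{eq:diag}
\mathcal J:=\int\frac{\nabla_1p\,\nabla_1p\T}{p}=\int\E I(F_\omega)\,d\mathfrak m(\omega)+O(\delta^{-1/2}).
\end{equation}

\emph{Step 3: comparison with the game.} Fix a cube, and reveal $h_1$ and the draws on all other cubes. This can only increase the best expected payoff. Subtracting $h_1/(\alpha s_j\delta)$ from $t$ preserves Lebesgue measure and the class $\mathcal H_M$.

Consider a Poisson process with intensity $(1+\eta/4)nw_01_{K_h}$. Over the cube and for $|y|\le y_0$, its intensity on $K_h$ in the coordinates $(x,t)$ is a known function, which is at most one by \eqref{eq:patch}. Elsewhere its intensity does not depend on the draw $g$ on this cube. A player of the game can therefore simulate the whole process, by thinning the observed points and generating the others. With probability $1-o(1)$ it has at least $n-1$ points, and a random selection of $n-1$ of them has the law of $\mathcal D$.

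Since $\Phi$ is bounded on $\mathcal H_M$, the average of $\E I_M(\tilde F_\omega)$ over the cube is thus at most $c_k+\eta+o(1)$. The density of $\mathfrak m$ is asymptotically constant on each cube, and $I_M\le2M$ off the cubes. By \eqref{eq:patch}, \eqref{eq:IM} and \eqref{eq:diag},
\[
\delta\mathcal J\preceq\frac{c_k+2\eta}{1-\eta}\sum_j\frac{\mathfrak m(U_j)}{s_j}+o(1)I\preceq(1+C\eta)J .
\]

\emph{Step 4: all observations together.} Translate $f_h$ by $n^{-1/2}\xi'$, where $\xi'$ is independent and has a smooth compactly supported density with finite Fisher information. Let $p$ and $\mathcal J$ now refer to the new mixture. Fisher information is convex, so $\mathcal J$ does not increase. Put $S_i=\nabla_i\log p$. The sum $\sum_iS_i$ is a conditional expectation of the score of the translation, and so $\E|\sum_iS_i|^2\le Cn$.

By exchangeability, $\mathcal C=\E S_1S_2\T$ is symmetric and $\mathcal J+(n-1)\mathcal C\succeq0$. With $\bar v=n^{-1}\sum_iv_i$,
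\begin{align*}
\E\Bigl(\sum_iv_i\T S_i\Bigr)^2&=\sum_i(v_i-\bar v)\T(\mathcal J-\mathcal C)(v_i-\bar v)+\E\Bigl(\bar v\T\sum_iS_i\Bigr)^2\\
&\le\frac n{n-1}\sum_iv_i\T\mathcal Jv_i+C\sum_i|v_i|^2 .
\end{align*}
Since $\delta\to0$, this proves \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Assume $\mathsf C\ne0$. Let $\delta=n^{-2/(k+1)}$, so that $a_n^2=n/\delta$. Let $(\eps'_i)_{i\le n}$ have the density $p$ of Proposition \ref{p:mix}. Independently, draw $(X_i,T_i)$ from $P_0$ and put $T_i'=T_i+\delta^{1/3}\xi_i'$. Here the $\xi_i'$ are independent, with a smooth compactly supported density of finite Fisher information. The conditional density $q$ of $(T'_i)$ given $(X_i)$ satisfies
\begin{equation}\label{eq:q}
\E\Bigl\{\Bigl(\sum_iv_i\T\nabla_i\log q\Bigr)^2\Bigm|X_1,\dots,X_n\Bigr\}\le o(\delta^{-1})\sum_i|v_i|^2 .
\end{equation}
Under restriction (b), we instead draw the errors of $T'$ from Proposition \ref{p:mix} in dimension $r-k$. Then \eqref{eq:q} still holds, because $r-k>k$.

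Put $D=(D_\zeta,D_A)=J^{-1}\mathsf C\Sigma_0^{-1}$ and $v=v(\mathsf C)$. Then $\langle\mathsf C,D\rangle=\tr(D\T JD\Sigma_0)=v$. Let $\theta_t=\theta_0+tD$ for $|t|\le L/a_n$, and let $\eps_t,T_t$ be the variables \eqref{eq:model} computed with $\theta_t$. For fixed $(X,Y)$, their derivatives in $t$ are $-DZ$ and $D_A\T Y_1$. Write $W,W',\mu$ for the values at $P_0$. There are fixed matrices $E_1,E_2,E_3$ with $D_A\T Y_1=E_1\eps_0+E_2b(X)+E_3T_0$. Define the responses by solving
\[
\eps'=(I+tDW')\eps_t+tDW\mu,\qquad T'=(I-tE_3)T_t .
\]
For large $n$, the resulting law of the sample is a mixture of product laws from $\mathcal P_n$, all with parameter $\theta_t$. The construction respects (a) and (b), since independent noise and invertible linear maps of $T$ preserve the existence of $\mathcal S_3$.

With $N'=(b(X),T')$, for fixed $(X,Y)$ we have
\[
\partial_t\eps'=-DW(N'-\mu)+O(t),\qquad\partial_tT'=E_1\eps'+E_2b(X)+O(t).
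\]
This affine vector field has divergence $O(t)$ in $(\eps',T')$. Hence the log Jacobian of $Y\mapsto(\eps',T')$ has derivative $O(t)$. The score for $t$ is therefore
\[
-\sum_i(\nabla_i\log p)\T DW(N_i'-\mu)+\sum_i(\nabla_i\log q)\T\{E_1\eps_i'+E_2b(X_i)\}+\text{remainder}.
\]
The remainder has $L^2$ norm $O(n|t|\delta^{-1/2})=o(a_n)$. Apply \eqref{eq:mix} and \eqref{eq:q}, each conditionally on the other block. The Fisher information for $t$ is then at most $a_n^2\{(1+\eta)v+o(1)\}$, uniformly in $t$.

The van Trees inequality \cite{GL} says that the Bayes quadratic risk for $t$ is at least the reciprocal of the sum of the average Fisher information and the Fisher information of the prior. The squared cosine prior on $[-L/a_n,L/a_n]$ has information $\pi^2a_n^2/L^2$. So the Bayes quadratic risk for $a_n\langle\mathsf C,\theta_t\rangle$ is at least
\[
\frac{v^2}{(1+\eta)v+\pi^2/L^2+o(1)} .
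\]
Clipping an estimate to the range of $a_n\langle\mathsf C,\theta_t\rangle$ does not increase its error, and leaves an error of at most $2Lv$. The same bound therefore holds for the loss truncated at any $\Lambda\ge4L^2v^2$. Let $L\to\infty$ and $\eta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{p:learn}}
It suffices to prove (ii) with $\eta$ multiplied by a constant depending only on $f_0$ and $B$. Use \eqref{eq:xt} with $\alpha=1+\eta$. After the patches, we choose in order $M$, a cutoff $\chi$, small numbers $\rho$ and $y_0$, and finally $\tau$. Take $M$ with $\inf_{R\ge1}\gamma(M,R)\ge c_k-\eta$. Take a smooth $\chi:\R^d\to[0,1]$ that is positive exactly on $(0,1)^d$ and equals one on all but a fraction $\eta/M$ of this cube.

Write $f=w1_K$, let $G_K$ be the gauge of $K$, and put $h=\log(G_K/G)$. Then $K=K_h$. As $\tau\to0$, both $\|h\|_\infty$ and $\Lip(h)$ tend to zero. Let $\mathcal B=\{|y|\le y_0\}$, and define $\lambda_*$ on $\mathcal B$ by $\lambda_*\,dz=dx\,dt$. By \eqref{eq:patch}, $\lambda_*\le mw_0/(1+\eta/2)$.

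\emph{Step 1: a score from ideal data.} Suppose first that we observe a Poisson process $\Pi$ with intensity $\lambda=\lambda_*1_{K\cap\mathcal B}$. After adding independent points beyond depth $y_0$, it becomes on each patch a unit Poisson process above $g(x)=h/(\alpha s_j\delta)$.

Convexity of $G_K$ gives $\nabla^2\log G_K\succeq-\nabla\log G_K\nabla\log G_K\T$. For small $\tau$, it follows from \eqref{eq:patch} that $\nabla^2h\succeq-(1+\eta/2)\Xi_j$. Equivalently,
\[
\nabla^2g\succeq-\frac{1+\eta/2}{1+\eta}\,I .
\]
Take all closed cubes of a grid of side $R=\rho/\sqrt\delta$ that lie inside the patch. On one of them, identified with $Q_R$, put $\chi_R(x)=\chi(x/R)$. We have
\[
|\nabla\chi_R|\,|\nabla g|+\|\nabla^2\chi_R\|\,|g|\le C\{\Lip(h)/\rho+\|h\|_\infty/\rho^2\}.
\]
Hence $\chi_Rg\in\mathcal G_R$ for small $\tau$.

Move each point $(x,t)$ to $(x,\chi_R(x)t)$, and retain it with probability $\chi_R(x)$. The result is a unit Poisson process above $\chi_Rg$ over the cube. Apply an optimal rule from Lemma \ref{l:game}, and replace $\psi_x$ by zero wherever $\chi_R(x)<1$. Since $\Phi\le2M$,
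\begin{equation}\label{eq:pay}
R^{-d}\,\E\int_{Q_R}\Phi\{\psi_x,g(x)\}\,dx\ge c_k-3\eta .
\end{equation}
Do this on every cube, set $\psi_x=0$ off the cubes, and define
\begin{equation}\label{eq:Psi}
\Psi(z)=(\alpha s_j)^{-1}\psi_x(t)\,\nabla G(\omega)\,1_{\mathcal B}(z).
\end{equation}

\emph{Step 2: every function of the form \eqref{eq:Psi} satisfies (i).} The bounds on $|\Psi|$ and $\int|\Psi|$ follow from $\psi_x\in\mathcal H_M$. Since $w$ is Lipschitz,
\[
\int\{\Psi(z+v)-\Psi(z)\}f(z)\,dz=\int\Psi w\,(1_{K+v}-1_K)+O(\delta|v|).
\]
Write $K+v=K_{h_v}$, and let $z_\omega=e^{-h}\omega\in\partial K$. By homogeneity, $a=e^{h_v-h}$ solves $G_K(z_\omega-av)=a$. Thus $a=1+O(|v|)$, and
\[
h-h_v=\nabla G_K(z_\omega)\T v-\varrho(z_\omega)+O(|v|^2),\qquad
\varrho(z)=G_K(z-v)-G_K(z)+\nabla G_K(z)\T v\ge0 .
\]
Convexity and homogeneity imply that $\varrho$ is nonincreasing along rays from the origin. Hence $\int\varrho(z_\omega)\,d\sigma\le C\int\phi\varrho$, for a fixed smooth compactly supported $\phi\ge1_K$. Integration by parts gives
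\[
\int\phi\varrho=\int G_K(z)\{\phi(z+v)-\phi(z)-\nabla\phi(z)\T v\}\,dz=O(|v|^2).
\]
Within $\mathcal B$, the function $\Psi$ is $(C/\delta)$-Lipschitz along each ray. Integrating along rays now proves (i), with
\[
H=\int\Psi(z_\omega)\,\nabla G_K(z_\omega)\T\,w(z_\omega)\,e^{-kh}\,\ell\,d\sigma .
\]

As $y_0$ and $\tau$ tend to zero, $\nabla G_K$ tends uniformly to $\nabla G$, and $we^{-ky}$ tends uniformly to $f_0(\omega)$ on $K\cap\mathcal B$. Changing variables from $y$ to $t$ in $V$, we find for small $y_0$ and $\tau$ that
\[
H+H\T-V\succeq\sum_j\frac1{\alpha s_j}\int_{U_j}\Phi\{\psi_x,g(x)\}\,d\mathfrak m-\eta I .
\]
For ideal data, the cubes make independent contributions to this sum. There are $O(\rho^{-d})$ of them, and each contribution is bounded by $C(M)\rho^d$. As $\rho\to0$, the cubes exhaust the patches, and the density of $\mathfrak m$ becomes nearly constant on each cube. By \eqref{eq:pay} and Chebyshev's inequality, for small $\rho$,
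\begin{equation}\label{eq:good}
H+H\T-V\succeq J-C\eta I\quad\text{with probability at least }1-\eta,
\end{equation}
where $C$ depends only on $f_0$. Call a score \emph{good} if it satisfies this inequality.

\emph{Step 3: a short list that contains a good score.} We now use the first $m$ draws from $f'$. Put $c_1=1/(20k)$, and note that $m\delta=\delta^{-d/2}\ge\delta^{-1/2}$.

Convex bodies in a fixed ball have a Hausdorff $a$-net of log cardinality $O(a^{-d/2})$ \cite{Bron}. Uniformly bounded Lipschitz functions on a ball have a uniform $a$-net of log cardinality $O(a^{-k})$. After shrinking the bodies of the net slightly, we obtain a fixed list of pairs $(\hat K,\hat w)$, of log cardinality $O(m\delta^{1+c_1/2})$, one of which satisfies
\begin{equation}\label{eq:pair}
\hat K\subset K,\qquad \mathrm{vol}(K\setminus\hat K)\le C\delta^{1-c_1},\qquad\sup_{\mathcal B}|\hat w-w|\le\delta^{2c_1}.
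\end{equation}

Take a Poisson number of the draws, with mean $m_1=m-m^{2/3}$. This number exceeds $m$ with probability $o(1)$. For each pair in the list, form a configuration $\Pi'$ as follows. Keep each point of $\mathcal B\setminus\hat K$ with probability $\min\{1,\lambda_*/(m_1\hat w)\}$, discard all other points, and add a Poisson process of intensity $\lambda_*$ on $\mathcal B\cap\hat K$. For the pair in \eqref{eq:pair}, $\Pi'$ is a Poisson process whose intensity $\lambda'$ satisfies
\[
\|\lambda'-\lambda\|_1\le Cm(\delta^{1-c_1}\delta^{2c_1}+\delta^{7/6})\le Cm\delta^{1+c_1}.
\]

An ideal process $\Pi$ arises from this $\Pi'$ if we delete each point with probability $(1-\lambda/\lambda')_+$ and add a Poisson process of intensity $(\lambda-\lambda')_+$. By Markov's inequality, with probability $1-o(1)$ this makes at most $n_*=\lceil m\delta^{1+c_1}\log m\rceil$ changes.

This correction depends on unknown quantities, so we guess it. One \emph{trial} deletes each point of $\Pi'$ with probability $1/m$, adds a Poisson process of intensity one on $\mathcal B$, and then runs Step 1. With probability $1-o(1)$, the configuration $\Pi'$ has at most $Cm$ points. On outcomes with at most $n_*$ changes, the likelihood ratio of the ideal correction to the guessed one is then at most
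\[
(Cm)^{n_*}(1-1/m)^{-Cm}e^{\mathrm{vol}(\mathcal B)}\le m^{2n_*}.
\]

By \eqref{eq:good} and Markov's inequality, the following holds with probability at least $1-2\eta-o(1)$. Given $\Pi'$, the ideal correction makes at most $n_*$ changes and yields a good score with conditional probability at least $1/2$. A single trial then yields a good score with probability at least $m^{-2n_*}/2$. Run $m^{3n_*}$ independent trials for every pair. The resulting list of scores has log cardinality $O(m\delta^{1+c_1/2})$. It contains a good score with probability at least $1-2\eta-o(1)$.

\emph{Step 4: selection.} Use the remaining $\lceil\eta m\rceil$ draws. For each score in the list, compute the empirical means of $\Psi\Psi\T$ and of $\Psi(\cdot+v)$. Here $v$ is zero or a coordinate vector of length $\delta^{1+c_1/8}$. These functions are bounded, and their second moments under $f'$ are $O(\delta)$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all the means are within $C\delta^{1+c_1/4}$ of their expectations. Replacing $f'$ by $f$ changes the expectations by $O(\delta^{7/6})$.

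By (i), difference quotients therefore estimate $H$ with error $O(\delta^{c_1/8})$, simultaneously over the list. The empirical estimate of $V$ is at least as accurate. Return a score that maximizes the smallest eigenvalue of $\hat H+\hat H\T-\hat V-J$. This proves (ii) with $c=c_1/9$. \qed

\subsection{Proof of Theorem \ref{t:local}}
It suffices to obtain a bound that tends to zero with $\eta$. Take half the radius given by Proposition \ref{p:learn} at tolerance $\eta^2$. All bounds below are uniform over the laws in the theorem.

\emph{Step 1: one update.} Consider Algorithm 1 with nonrandom $\tilde\theta$. Put $D=\theta-\tilde\theta$ and suppose that $\|D\|\le e\le\delta^{6/5}$, where $\delta=m^{-2/(k+1)}\to0$. Write $W=W_\theta$. The residual is
\[
R=\tilde\eps+DWN,\qquad\tilde\eps=(I+DW'_\theta)\eps\indep N .
\]
The density $\tilde f$ of $\tilde\eps$ lies in $\mathcal F(2B)$ and is within $O(e)$ of $f$ in $L^1$. Given any value of $N$, the density of $R$ is within $O(e)$ of $\tilde f$. So Proposition \ref{p:learn} applies, with $\tilde f$ in the role of $f$. Let $H$ and $V$ be the averages of its matrices over the folds. Outside an event of probability at most $2\eta$, conclusion (ii) holds for every fold, and hence for these averages.

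The joint law of $(R,N)$ is within $O(e)$ in total variation of the product of its marginals. By maximal coupling given $R_i$, we can construct $N_i^*$ with the law of $N$, independent of $R_i$, such that $\Pr(N_i^*\ne N_i)=O(e)$. The triples $(R_i,N_i,N_i^*)$ are independent across $i$. Since $\tilde N_i=N_i+O(e)$ and $\E|\Psi_i|=O(\delta)$,
\[
S=S^*+\frac1{n'}\sum_i\Psi_i(N_i-N_i^*)\T+O_P\{\delta(e+n'^{-1/2})\},\qquad S^*=\frac1{n'}\sum_i\Psi_i(N_i^*-\mu)\T .
\]

Consider the middle term one fold at a time, conditionally on the score $\Psi$ used in that fold. Its summands are then independent, with second moments $O(e)$. Their mean is
\[
\E\{\Psi(\tilde\eps+DWN)(N-\mu)\T\}.
\]
By (i), the average of this mean over the folds is $HDW\Omega+O(e\delta^{1/5})$. Hence
\[
S=HDW\Omega+S^*+O_P(e\delta^{1/5})+o_P\{(\delta/n')^{1/2}\}.
\]
We have $\E\|S^*\|^2=O(\delta/n')$. On the event where (ii) holds, $H+H\T\succeq J/2$, so $H^{-1}$ is bounded. On this event,
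\begin{equation}\label{eq:onestep}
\hat\theta-\theta=H^{-1}S^*\Omega^{-1}W^{-1}+O_P(e\delta^{c})+o_P\{(\delta/n')^{1/2}\}.
\end{equation}

\emph{Step 2: the limit law.} The $\Psi_i$ and the matrices $H,V,\hat H,\hat V$ depend only on the residuals and on auxiliary randomness. Given all of these, the $N_i^*$ are independent copies of $N$. Chebyshev's inequality within each fold gives
\[
(n'\delta)^{-1}\sum_i\Psi_i\Psi_i\T=V+o_P(1).
\]
The summands of $S^*$ are bounded, and $n'\delta\to\infty$. By Lindeberg's theorem, the conditional law of $(n'/\delta)^{1/2}\vect(H^{-1}S^*\Omega^{-1}W^{-1})$ is within $o_P(1)$ in $d_{\rm BL}$ of
\begin{equation}\label{eq:clt}
\mathcal N(0,\ \Sigma^{-1}\otimes H^{-1}VH^{-\mathsf T}).
\end{equation}
Put $U=J-\eta^2I$. From (ii) and $(H-U)U^{-1}(H-U)\T\succeq0$ we get $V\preceq H+H\T-U\preceq HU^{-1}H\T$. Thus
\begin{equation}\label{eq:sand}
H^{-1}VH^{-\mathsf T}\preceq(J-\eta^2I)^{-1}.
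\end{equation}

\emph{Step 3: iteration.} Put $q_*=(k+3)/(2k+2)\le5/6$. Suppose that the current error is at most $e=n^{-q}$, with $1/3\le q<q_*$. Update on $n'=\lfloor n/\log n\rfloor$ fresh observations, using the largest admissible $m$ for which $e\le\delta^{6/5}$. Then
\[
\delta\asymp\max\{e^{5/6},\,n'^{-2/(k+1)}\},
\]
so $\delta\le n^{-c_2}$ with $c_2=1/(k+2)$. By \eqref{eq:onestep}, the new error is $o_P(n^{-q'})$ for every
\[
q'<\min\Bigl\{q+cc_2,\ \frac12+\frac{5q}{12},\ q_*\Bigr\}.
\]
The middle term is at least $q+1/72$. Also $q_*>12/(5k+5)$. After a number of updates depending only on $k$, we therefore have
\[
q>\max\{q_*-cc_2,\ 12/(5k+5)\}.
\]

Make the last update on the remaining $n'=n-o(n)$ observations, with $m=\lfloor(1-2\eta)n'\rfloor$. Now $e\le\delta^{6/5}$, $e\delta^c=o(1/a_n)$ and $a_n^2\delta/n'=1+O(\eta)$. By \eqref{eq:onestep}--\eqref{eq:sand}, after the normal vector \eqref{eq:noise} is added, the conditional law of $a_n\vect(\hat\theta-\theta)$ is asymptotically centered normal. Its covariance is within $O(\eta)$ of $\Sigma^{-1}\otimes J^{-1}$. The exceptional events have total probability $O(\eta)+o(1)$. This proves the theorem. \qed

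\subsection{Proof of Theorem \ref{t:global} and Corollary \ref{c:exact}}
Give the regular densities in $\mathcal F(B)$ the separable metric $\|f-f'\|_1+\|J(f)-J(f')\|$. For each tolerance $1/i$, Theorem \ref{t:local} attaches a radius to each regular density. By Lindel\"of's theorem there is a countable family $(f_j,\eta_j,\tau_j)$ of working densities, tolerances and corresponding radii with the following property. For every regular $f_0$ and every $\eta>0$, some $j$ satisfies
\begin{equation}\label{eq:cover}
\|f_0-f_j\|_1<\tau_j/3,\qquad\eta_j+\|J(f_0)-J(f_j)\|<\eta .
\end{equation}
Let $n_j$ be a sample size beyond which the supremum in Theorem \ref{t:local} is at most $2\eta_j$ for the $j$th estimator. Let $j_n\to\infty$ so slowly that $n_j\le n/2$ and $\tau_j\ge1/\log\log n$ for all $j\le j_n$.

Compute the preliminary estimator $\bar\theta$ from $\lfloor n/\log n\rfloor$ observations. From as many further observations, compute a kernel density estimate of the residuals, with a bandwidth equal to a small negative power of $n$. Let $\hat f$ be a nearest element of $\mathcal F(B)$ in $L^1$. The translation bound for $\mathcal F(B)$ shows that $\|\hat f-f\|_1$ is polynomially small in probability. So $\|\hat f-f_0\|_1\le2/\log n$ with probability tending to one, uniformly over $\mathcal P_n$.

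The support function of the body on which $\hat f$ lives is then uniformly within a negative power of $\log n$ of the support function of $K_0$. The latter is $C^2$ away from the origin. After mollification at bandwidth $1/\log\log n$, the former therefore converges to the latter in $C^2$ near the unit sphere. Through the Gauss map, \eqref{eq:J} is a continuous functional of the weight and of the support function in $C^2$. Substitution gives an estimator $\hat J\to J(f_0)$ in probability.

Among the $j\le j_n$ with $\|\hat f-f_j\|_1\le2\tau_j/3$, choose one that minimizes $\eta_j+\|\hat J-J(f_j)\|$. If there is none, return $\bar\theta$. With probability tending to one, the chosen index satisfies $\|f-f_j\|_1\le\tau_j$. By \eqref{eq:cover}, $\eta_j+\|J(f_0)-J(f_j)\|$ tends to zero in probability. Apply the chosen estimator to the unused observations, starting from $\bar\theta$. Conditionally on the first two subsamples Theorem \ref{t:local} applies, and $\Sigma\to\Sigma_0$ uniformly over $\mathcal P_n$. This proves Theorem \ref{t:global}.

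Finally, use the preliminary estimator of Section \ref{sec:prelim}. The truncated loss is bounded and Lipschitz, so $\limsup_n\mathcal R_n(\hat\theta,\Lambda)\le v(\mathsf C)$ for every $\Lambda$. Together with Theorem \ref{t:lower}, this proves Corollary \ref{c:exact}. \qed

\begin{thebibliography}{99}
\bibitem{Ashtiani} Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{J. ACM} \textbf{67}.
\bibitem{BR} Baldin, N. and Rei\ss, M. (2016). Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.} \textbf{126} 3716--3732.
\bibitem{Barany} B\'ar\'any, I. (1992). Random polytopes in smooth convex bodies. \emph{Mathematika} \textbf{39} 81--92.
\bibitem{Bickel} Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} \textbf{10} 647--671.
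\bibitem{Bron} Bronshtein, E. M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} \textbf{17} 393--398.
\bibitem{CH} Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica} \textbf{72} 1445--1480.
\bibitem{CS} Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\bibitem{CV} Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\bibitem{CLC} Cook, R. D., Li, B. and Chiaromonte, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. \emph{Statist. Sinica} \textbf{20} 927--960.
\bibitem{Fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} \textbf{39} 42--47.
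\bibitem{FKXS} Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\bibitem{Gayraud} Gayraud, G. (1997). Estimation of functionals of density support. \emph{Math. Methods Statist.} \textbf{6} 26--46.
\bibitem{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1} 59--79.
\bibitem{Huber} Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} \textbf{35} 73--101.
\bibitem{Hyv} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} \textbf{6} 695--709.
\bibitem{KXZ} Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{Conference on Learning Theory}.
\bibitem{MKL} Ma, L., Kang, H. and Liu, L. (2022). Semiparametric efficient dimension reduction in multivariate regression with an inner envelope. arXiv:2205.11573.
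\bibitem{RS} Rei\ss, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} \textbf{23} 1022--1055.
\bibitem{Schick} Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} \textbf{14} 1139--1151.
\bibitem{Stone} Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} \textbf{3} 267--284.
\bibitem{SC} Su, Z. and Cook, R. D. (2012). Inner envelopes: efficient estimation in multivariate linear regression. \emph{Biometrika} \textbf{99} 687--702.
\bibitem{WG} Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
\end{thebibliography}
\end{document}
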